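# Decision-Focused Sequential Design with Unknown Cost Scales: The Computational Value of Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program depends on its cost vector only through its direction. We study experimental design when a linear model predicts the direction of the mean cost correctly, while the scale varies arbitrarily from one unit to the next. Costs are bounded, there are $p$ features, and each unit of a sufficiently large pool may be labeled at most $k$ times. For nonnegative mean costs and any $k\ge2$, we give a polynomial-time sequential design that attains regret $\epsilon$ with $\tilde O(p/\epsilon^2+p/(k\epsilon^4))$ labels. It never calls an optimization oracle, and its guarantee holds for all feasible regions of unit diameter at once. Assuming hardness of continuous learning with errors, and with $p$ and the pool size polynomial in $1/\epsilon$, this trade-off is optimal for polynomial-time designs up to an arbitrarily small power of $\epsilon$. In the same regime, no polynomial-time design succeeds with $k=1$, and signed costs require nearly $\epsilon^{-2}$ replicates, which also suffice. These barriers are computational: in exponential time, $\tilde O(pd/\epsilon^2)$ unreplicated labels suffice for $d$-dimensional costs.

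## 1 Introduction

Decision-focused learning judges a predictor by the decisions it induces [2]. Its main motivation is misspecification, since least squares followed by optimization is hard to beat when the model is correct [3]. Its main obstacle is computation, since the decision loss is nonconvex and discontinuous.

Wan, Liu, Grigas and Shen [1] bring this viewpoint to sequential experimental design. Because rescaling a prediction leaves the decision unchanged, they sample where the candidate predictors disagree most in *direction*. Their guarantee competes with the best member of a finite class under a margin condition. Their algorithm examines every member, so it takes exponential time on a discretized linear class.

Scale invariance suggests that a model should only have to be right about direction. Congestion may multiply all travel times by a complicated function of the context, and raters may score some prompts more harshly than others. Such factors bias regression without changing any optimal decision. Can a polynomial-time design learn as cheaply as if they were absent?

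We show that the answer depends on a classical design variable, *replication*. The table gives the number of labels needed for regret $\epsilon$ in polynomial time, with at most $k$ labels per unit.

| Mean costs | $k=1$ | $2\le k\ll\epsilon^{-2}$ | $k\gtrsim\epsilon^{-2}$ |
|---|---|---|---|
| Nonnegative | intractable | $p/(k\epsilon^4)$ | $p/\epsilon^2$ |
| Signed | intractable | intractable | $p/\epsilon^2$ |

The entries and thresholds hold up to arbitrarily small powers of $\epsilon$. They assume a sufficiently large pool, with $p$ and the pool size polynomial in $1/\epsilon$. The computational lower bounds assume hardness of continuous learning with errors (CLWE). Our contributions are as follows.

- We give a solver-free sequential design attaining the upper bounds (Theorem 1). It needs no margin condition and no distributional condition on the features. Its label count depends only polylogarithmically on the cost dimension and on the range of the scales.
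- We prove that, under the hardness assumption, a polynomial-time design needs nearly $p/\epsilon^4$ *pairs* of labels taken on a common unit, however it arranges them. We also locate the replication threshold for signed costs (Theorem 2).
- We show that for fixed cost dimension and unlimited computation, every entry of the table would be $p/\epsilon^2$ (Proposition 1).

Earlier guarantees do not cover this setting efficiently. Margin-based label acquisition [4] uses the geometry of the feasible region and a consistent surrogate. Perturbation-gradient losses [5] tolerate misspecification but are nonconvex. The finite-sample bound for the solver-free loss of [6] assumes that the class contains the population minimizer of that loss, including its scale.

Repeated queries are a standard way to remove noise in active learning [7, 8], and we use them in this way to recover signs. Statistical benefits of multiple labels are studied in [9]. Two noisy copies of an *instance* can overcome an information-theoretic barrier [10], and label quality can affect computation in an oracle model [11]. To our knowledge, a matching computational trade-off in the number of replicates is new.

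Several of our tools are borrowed. Writing collinearity as a linear equation is the direct linear transform of computer vision [12]. Whitening, settling part of the data and recursing comes from noisy halfspace learning [13, 14]. Refining leverage scores along a decreasing ridge comes from [15]. Our reduction starts from [16] and adapts the smearing of Gaussian layers in [17].

### 1.1 Sequential Design with Unknown Scales

A decision maker (DM) has a pool of $m$ equally weighted units with known features $x_i\in\mathbb R^p$, where $\|x_i\|\le1$. Features may repeat. Each time unit $i$ is labeled, the DM receives an independent cost vector $c\in\mathbb R^d$ from an unknown distribution attached to that unit. We assume $\|c\|\le1$ and write $f_i$ for the mean.

A design chooses units adaptively and returns predictions $\hat c_1,\dots,\hat c_m$. If it labels unit $i$ exactly $n_i$ times, it uses $\sum_i n_i$ labels and $\sum_i\binom{n_i}2$ *replicate pairs*. It has *replication* $k$ if always $n_i\le k$.

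For a compact feasible region $\mathcal S$ with diameter $\Delta(\mathcal S)$, let $w^*(c)\in\arg\min_{w\in\mathcal S}c^\top w$. The regret is the excess SPO (smart predict-then-optimize) risk over the best possible policy:

$$\mathrm{Reg}_{\mathcal S}(\hat c)=\frac1m\sum_{i=1}^m f_i^\top\big(w^*(\hat c_i)-w^*(f_i)\big).$$

**Assumption 1 (Directional Realizability).** For a known $\kappa\ge1$, there exist $B^*\in\mathbb R^{d\times p}$ with $\|B^*\|_F\le1$ and scalars $\lambda_i\in[0,\kappa]$ such that $f_i=\lambda_iB^*x_i$ for all $i$.

The scales $\lambda_i$ are otherwise unrestricted. Apart from the bound $\kappa$ and zero vectors, the assumption says exactly that one linear predictor is optimal for every feasible region. Indeed, if nonzero vectors $v$ and $f$ are not positive multiples of each other, some $u$ has $u^\top v<0<u^\top f$. Predicting $v$ is then suboptimal on the segment $[0,u]$.

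Throughout, $\tilde O$ hides powers of $\log(mpd\kappa/(\epsilon\zeta))$, where $\zeta$ is the failure probability. Running times count real arithmetic and standard matrix factorizations.

## 2 Algorithm and Performance Guarantees

For $c,v\in\mathbb R^d$, put $c\wedge v=(cv^\top-vc^\top)/\sqrt2$. Then

$$\|c\wedge v\|_F^2=\|c\|^2\|v\|^2-(c^\top v)^2=\|v\|^2\operatorname{dist}(c,\mathbb Rv)^2. \tag{1}$$

Assumption 1 gives $f_i\wedge B^*x_i=0$, which is linear in $B^*$ and does not involve $\lambda_i$. Moreover, two independent labels $c,c'$ of unit $i$ give an unbiased estimate $\langle c\wedge Bx_i,\,c'\wedge Bx_i\rangle$ of $\|f_i\wedge Bx_i\|_F^2$.

**Example 1.** Let the features be the monomials of degree at most two in a vector $z$. For an unknown unit vector $v$ and a tiny $\sigma$, put $t=v^\top z$. Let $c\in\{e_1,e_2\}$ have mean

$$\frac{\big((t+\sigma)^2,\ (t-\sigma)^2\big)}{2(t^2+\sigma^2)}.$$

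The numerator is linear in the features. The choice between the two actions matters only in the thin slab $|t|\lesssim\sigma$, where the numerator is tiny. Single labels from the two halves of the slab cancel each other. Two labels of one unit tend to agree inside the slab, which exposes it.

The example shows one difficulty: a quadratic criterion can miss units on which $B^*x_i$ is small. We therefore settle the units on which a good fit is large, and then design again on the rest. A second difficulty is to decide which units deserve many replicates. We screen them by how far a pilot response points from the directions that currently fit the data.

### 2.1 Algorithm: Replicated Sequential Experimental Design

For a set $U$ of active units and a ridge $\rho>0$, define

$$V=\rho I+\frac1m\sum_{i\in U}x_ix_i^\top,\qquad z_i=(mV)^{-1/2}x_i,\qquad \tau_i=\|z_i\|^2 .$$

We view matrices $W\in\mathbb R^{d\times p}$ as vectors under the Frobenius inner product. Let $\Phi_i(c)$ be the linear map $W\mapsto c\wedge Wz_i$. The design estimates the positive semidefinite operator

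$$Q=\sum_{i\in U}\Phi_i(f_i)^\top\Phi_i(f_i).$$

The parameters are as follows, with $C$ a large absolute constant.

- Put $\Lambda=\lceil C\log(mpd\kappa/(\epsilon\zeta))\rceil$, $H=1+\ln m$, $\rho=(\epsilon/4\kappa)^2$ and $L=\lceil\log_4(2/\rho)\rceil$.
- Let $\delta_*$ be the largest power of two at most $\epsilon^2/(400H)$, and put $J=\log_2(2/\delta_*)$.
- Let $K_*$ be the largest power of two at most $\min\{1/\delta_*,\max\{1,k/(3\Lambda J)\}\}$, and put $\theta=\Lambda/(K_*\delta_*^2)$.

**Pseudo Algorithm 1: Replicated Sequential Design**

Set $U\leftarrow[m]$ and $v_i\leftarrow0$ for all $i$. Repeat the following stage $L$ times.

1. *Trim.* While some $i\in U$ has $\tau_i>1/\theta$, delete it and recompute $V$. Then freeze $V$, the $z_i$ and $Q$ for this stage.
2. *Experiment.* If $K_*=1$, set $A\leftarrow\text{Estimate}(\delta_*,I)$. Otherwise start from $A=I$ and set $A\leftarrow\text{Estimate}(\delta,A)$ for $\delta=1,\frac12,\dots,\delta_*$.
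3. *Settle.* While some $W\ne0$ satisfies $\langle W,AW\rangle\le12\delta_*\sum_{i\in U}\|Wz_i\|^2$:
   - Sort the values $Z_i=\|Wz_i\|^2$, $i\in U$, as $Z_{(1)}\ge Z_{(2)}\ge\cdots$.
   - Choose $j$ maximizing $jZ_{(j)}$.
   - Set $v_i\leftarrow Wz_i$ for the top $j$ units and delete them from $U$.
4. Delete from $U$ every unit that has been labeled.

Return $\hat c_i=\pm v_i$, with the sign chosen so that the positive part of $\hat c_i$ has norm at least that of its negative part.

**Pseudo Algorithm 2: Estimate$(\delta,A_0)$**

Put $K=\min\{K_*,1/\delta\}$ and $|c|_i=\sqrt{\delta/(2\tau_i)}\,\|\Phi_i(c)A_0^{-1/2}\|_{\rm op}$. Select each $i\in U$ independently with probability $\pi_i=\theta\tau_i$. Unselected units have weight $\omega_i=0$. For a selected unit, start with $\omega_i=1$ and proceed as follows.

1. While $0<\omega_i<K$, average $\Lambda\omega_i$ fresh labels to obtain $\bar c$. If $|\bar c|_i\ge\omega_i^{-1/2}$, leave the loop. Otherwise replace $\omega_i$ by $0$ or $2\omega_i$, each with probability $\frac12$.
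2. If $\omega_i>0$, form two independent averages $\bar c_i,\bar c_i'$. Each uses $\Lambda K$ fresh labels, or a single label if $K=1$.

With $\operatorname{Sym}(X)=(X+X^\top)/2$, return

$$A=\delta I+\sum_{i:\,\omega_i>0}\frac{\omega_i}{\pi_i}\operatorname{Sym}\big(\Phi_i(\bar c_i)^\top\Phi_i(\bar c_i')\big).$$

The search for $W$ in the settling step is an eigenvalue problem. The design stops with arbitrary output if some $A$ is not positive definite or if it is about to exceed the budget $n$ below. Its predictor is piecewise linear.

**Theorem 1 (Risk Bound).** *Suppose that Assumption 1 holds, and let $\epsilon,\zeta\in(0,\frac12)$.*

1. *Suppose that every $f_i$ is nonnegative and that $k\ge2$. There is a budget*
$$n=\tilde O\Big(\frac p{\epsilon^2}+\frac p{k\epsilon^4}\Big)$$
*such that the following holds whenever $m\ge n/\epsilon$. Algorithm 1 has replication $k$, uses at most $n$ labels, and runs in time polynomial in $m,p,d,1/\epsilon,\log\kappa$ and $\log(1/\zeta)$. With probability at least $1-\zeta$,*
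$$\mathrm{Reg}_{\mathcal S}(\hat c)\le\epsilon\,\Delta(\mathcal S)\quad\text{for every compact }\mathcal S\subset\mathbb R^d.$$
2. *For means of arbitrary sign, a variant with a different sign rule has the same guarantees, with $n=\tilde O(p/\epsilon^2)$ and replication $\tilde O(\epsilon^{-2})$.*

Part 1 tolerates approximate directions: it suffices that $\|f_i-\lambda_iB^*x_i\|\le\epsilon/(30\sqrt H)$ for all $i$. When replication is unlimited, the condition on $m$ can be dropped, because each unit can be treated as many copies of itself.

### 2.2 Lower Bounds: The Need for Replication

For a unit vector $v\in\mathbb R^q$, $\gamma=2\sqrt q$ and $\beta\in(0,1)$, let $P_{v,\beta}$ have density proportional to

$$e^{-\pi\|z\|^2}\sum_{j\in\mathbb Z}e^{-\pi(j-\gamma v^\top z)^2/\beta^2}.$$

**Assumption 2 (Hardness of Homogeneous CLWE).** Fix any constant $C'>0$ and put $\beta=q^{-C'}$. No polynomial-time algorithm distinguishes, with constant advantage, samples of $P_{v,\beta}$ with a uniformly random hidden $v$ from samples of $N(0,I/2\pi)$.

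Bruna, Regev, Song and Tang [16] proved that such an algorithm would give polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As is customary for this problem, we suppress rounding to polynomially many bits.

Let $\mathcal S_0\subset\mathbb R^2$ be the segment from $e_1$ to $e_2$. Call a design *$\epsilon$-accurate* on a family of instances if, on each instance, $\mathrm{Reg}_{\mathcal S_0}\le\epsilon\Delta(\mathcal S_0)$ with probability at least $0.9$. The design may know $\mathcal S_0$ and may return arbitrary predictions.

**Theorem 2 (Replication Is Necessary).** *Suppose that Assumption 2 holds. Fix constants $a\in(0,1)$, $a_1\ge a$ and $a_2\ge4$. Consider instances of Assumption 1 with*

$$d=2,\qquad p=\lceil\epsilon^{-a_1}\rceil,\qquad m=p\lceil\epsilon^{-a_2}\rceil,\qquad\kappa=m^9 .$$

*No design running in time polynomial in $1/\epsilon$ does either of the following for all small $\epsilon$.*

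1. *It is $\epsilon$-accurate on all instances with nonnegative costs and uses at most $p\,\epsilon^{-4+a}$ replicate pairs.*
2. *It is $\epsilon$-accurate on all instances with signed costs and has replication at most $\epsilon^{-2+a}$.*

A design with $n$ labels and replication $k$ has at most $n(k-1)/2$ pairs. Part 1 therefore excludes $k=1$, even if the whole pool is labeled. For $k\ge2$, it excludes $n\le2p\,\epsilon^{-4+a}/(k-1)$. The next result supplies the other term of the trade-off and shows that Theorem 2 has no statistical explanation.

**Proposition 1 (Unlimited Computation).**

1. *Under Assumption 1, there is $n=\tilde O(pd/\epsilon^2)$ such that, if $m\ge n$, an exponential-time design with $n$ labels and $k=1$ attains the regret guarantee of Theorem 1. The costs may be signed.*
2. *If $d=2$, $p$ divides $m$, $\kappa\ge\sqrt p$ and $\epsilon\le1/40$, then every $\epsilon$-accurate design needs $\Omega(p/\epsilon^2)$ labels. This holds even for nonnegative costs with exactly linear means.*

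For $a_2\ge6$, the pool in Theorem 2 is large enough for Theorem 1. The three results together then give the table in Section 1.

**Conclusion.** With enough replication, an arbitrary unknown scale increases the worst-case label cost of a linear model only by polylogarithmic factors, even in polynomial time and without a solver. With limited replication, the price is determined up to small powers of $\epsilon$ in the regime of Theorem 2, under Assumption 2. Our results concern regret on the given pool and require an essentially correct direction. They do not give best-in-class guarantees under general misspecification.

## A Proof of Theorem 1, Part 1

We use two concentration inequalities. By [18], an average $\bar c$ of $s$ labels of unit $i$ satisfies

$$\Pr(\|\bar c-f_i\|\ge t)\le2e^{-st^2/8}. \tag{2}$$

By [19], independent centered symmetric $D\times D$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le\nu$ satisfy

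$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2\nu+2bt/3}\Big). \tag{3}$$

Unmarked norms of operators are operator norms. Define $D_i\succeq0$ by $\langle W,D_iW\rangle=\|Wz_i\|^2$. Since $\sum_Uz_iz_i^\top\preceq I$, identity (1) gives

$$\Phi_i(c)^\top\Phi_i(c)\preceq\|c\|^2D_i,\qquad\|D_i\|=\tau_i,\qquad Q\preceq\sum_UD_i\preceq I,\qquad\sum_U\tau_i\le p. \tag{4}$$

**Lemma 1 (From Lines to Decisions).** *For all $f,v$ and $\mathcal S$,*

$$f^\top(w^*(v)-w^*(f))\le\Delta(\mathcal S)\operatorname{dist}(f,\mathbb R_+v).$$

*If $f\ge0$ and $\|v_+\|\ge\|v_-\|$, then $\operatorname{dist}(f,\mathbb R_+v)\le\sqrt2\operatorname{dist}(f,\mathbb Rv)$.*

*Proof.* For $t\ge0$ we have $tv^\top(w^*(v)-w^*(f))\le0$. The regret is therefore at most $(f-tv)^\top(w^*(v)-w^*(f))$, which gives the first claim.

If $f^\top v\ge0$, the two distances agree. Otherwise the distance to the ray is $\|f\|$, and $|f^\top v|\le\|f\|\|v_-\|\le\|f\|\|v\|/\sqrt2$. The distance to the line is then at least $\|f\|/\sqrt2$. ∎

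Although $Q$ acts in dimension $pd$, the leverage that matters totals only $2p$. This keeps polynomial factors of $d$ out of the label bound.

**Lemma 2 (Total Leverage).** *For every $\delta>0$, $\ \sum_{i\in U}\|\Phi_i(f_i)(Q+\delta I)^{-1/2}\|^2\le2p$.*

*Proof.* Let $\Sigma=\delta I_p+\sum_U\|f_i\|^2z_iz_i^\top$. Change variables to $W'=W\Sigma^{1/2}$ and $z_i'=\Sigma^{-1/2}z_i$. By (1),

$$\langle W,(Q+\delta I)W\rangle=\|W'\|_F^2-\sum_U(f_i^\top W'z_i')^2=:\langle W',(I-F)W'\rangle .$$

Here $0\preceq F\prec I$ and $\operatorname{tr}F=\sum_U\|f_i\|^2\|z_i'\|^2\le p$.

Let $\Psi_i$ be the map $W'\mapsto f_i\wedge W'z_i'$, so that $\sum_U\Psi_i^\top\Psi_i\preceq I-F$. Since $(I-F)^{-1}=I+F(I-F)^{-1}$, the $i$th term of the sum is

$$\|\Psi_i(I-F)^{-1}\Psi_i^\top\|\le\|f_i\|^2\|z_i'\|^2+\operatorname{tr}\big(F(I-F)^{-1}\Psi_i^\top\Psi_i\big).$$

Each of the two terms on the right sums to at most $\operatorname{tr}F$. ∎

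**Lemma 3 (One Experiment).** *Let $\delta\in[\delta_*,1]$ be a power of two, and suppose that $\tau_i\le1/\theta$ on $U$. If $K>1$, suppose also that $\frac12(Q+\delta I)\preceq A_0\preceq3(Q+\delta I)$. Except with probability $e^{-\Omega(\Lambda)}$, Estimate$(\delta,A_0)$ uses $O(\theta p\Lambda J)$ labels and returns $A$ with*

$$\tfrac12(Q+\delta I)\preceq A\preceq\tfrac32(Q+\delta I). \tag{5}$$

*Proof.* If $K=1$, the procedure does not use $A_0$, and we take $A_0=Q+\delta I$ in the analysis. Units with $\tau_i=0$ contribute nothing and are ignored. The parameters satisfy $K\delta\le1$ and $\theta K\delta^2\ge\Lambda$.

Put $M=(Q+\delta I)^{-1/2}$, $T_i=\Phi_i(f_i)M$ and $s_i=|f_i|_i^2$. By (4) and $A_0\succeq\delta I/2$, the seminorm satisfies $|c|_i\le\|c\|$. From $M^2/3\preceq A_0^{-1}\preceq2M^2$ and Lemma 2,

$$\|T_i\|^2\le6\tau_is_i/\delta,\qquad\sum_U\tau_is_i\le2p\delta. \tag{6}$$

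*Screening.* Imagine that all label batches are drawn in advance. Let $G_i$ be the event that every batch of size $\Lambda\omega$ at unit $i$ has its average within $\frac12\omega^{-1/2}$ of $f_i$. For $K=1$, let $G_i$ be the sure event. By (2), $\Pr(G_i^c)\le2(J+2)e^{-\Lambda/32}$. In both cases, on $G_i$ the two final averages have squared error at most $4/K$.

After selection, the weight is a bounded martingale. Hence the final weight satisfies $\mathbb E\omega_i=\pi_i$, and it is independent of the final averages.

Suppose that $G_i$ holds. If $\omega_i\ge2$, the unit did not leave the loop at weight $\omega_i/2$, so $\sqrt{s_i}\le\frac32(\omega_i/2)^{-1/2}$. If $0<\omega_i<K$, it left at weight $\omega_i$, so $\sqrt{s_i}\ge\frac12\omega_i^{-1/2}$. Together with $s_i\le1$, these facts give

$$\omega_i(s_i+1/K)\le6,\qquad\mathbf 1\{\omega_i>0\}\le\omega_i(4s_i+1/K)\qquad\text{on }G_i. \tag{7}$$

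*Labels.* A selected unit reaches weight $\omega$ with probability at most $1/\omega$. Its screening therefore costs at most $\Lambda J$ labels in expectation. By (6) and (7), the expected total is at most

$$\theta\sum_U\tau_i\Big[\Lambda J+2\Lambda K\big(4s_i+1/K+\Pr(G_i^c)\big)\Big]=O(\theta p\Lambda J).$$

The counts of different units are independent and bounded by $3\Lambda K\le3\theta$. A Chernoff bound proves the claim about labels.

*Accuracy.* Put $P_i=\Phi_i(\bar c_i)M$, $P_i'=\Phi_i(\bar c_i')M$ and $Y_i=(\omega_i/\pi_i)\operatorname{Sym}(P_i^\top P_i')$. The $Y_i$ are independent, and $\sum_i\mathbb EY_i=MQM$. On $G_i$, (4) and (6) give

$$\|P_i\|^2,\ \|P_i'\|^2\le\frac{12\tau_i}{\delta}\Big(s_i+\frac1K\Big).$$

By (7), multiplying either quantity by $\omega_i/\pi_i$ gives at most $b:=72/(\theta\delta)$. In particular, $\|Y_i\mathbf 1_{G_i}\|\le b\le72/\Lambda$.

The inequality $\operatorname{Sym}(X)^2\preceq\frac12(XX^\top+X^\top X)$ now yields

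$$Y_i^2\mathbf 1_{G_i}\preceq\frac b2\cdot\frac{\omega_i}{\pi_i}\big(P_i^\top P_i+P_i'^\top P_i'\big).$$

Since $\mathbb E\|\bar c_i-f_i\|^2\le1/K$, we obtain

$$\sum_i\mathbb E[Y_i^2\mathbf 1_{G_i}]\preceq b\sum_i\Big(T_i^\top T_i+\frac{MD_iM}K\Big)\preceq b\Big(1+\frac1{K\delta}\Big)I\preceq\frac{144}\Lambda I.$$

By (3), $\sum_iY_i\mathbf 1_{G_i}$ is within $\frac14$ of its mean, except with probability $2pd\,e^{-\Omega(\Lambda)}$.

Always $\|Y_i\|\le K/(\theta\delta)\le K$. The truncation thus changes the mean by at most $K\sum_i\Pr(G_i^c)\le\frac14$. All the events $G_i$ hold except with probability $e^{-\Omega(\Lambda)}$. Outside these failure events, $\|\sum_iY_i-MQM\|\le\frac12$, which is (5). ∎

**Lemma 4 (Learning the Lines).** *Let $k\ge2$. Suppose that $\|f_i-\lambda_iB^*x_i\|\le\sqrt{\delta_*}$ for all $i$, with $B^*$ and $\lambda_i$ bounded as in Assumption 1. The means may have any sign. There is $n=\tilde O(p/\epsilon^2+p/(k\epsilon^4))$ such that, if $m\ge n/\epsilon$, Algorithm 1 has replication $k$, uses at most $n$ labels, and with probability at least $1-\zeta$ satisfies*

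$$\frac1m\sum_i\operatorname{dist}(f_i,\mathbb Rv_i)\le0.7\,\epsilon .$$

*Proof.* Conclusion (5) at $\delta$ implies the hypothesis of Lemma 3 at $\delta/2$, and the first call of each stage has $K=1$. Hence, with probability at least $1-\zeta$, Lemma 3 holds in all of the at most $LJ$ calls. We work on this event.

*Resources.* Take $n$ to be a large constant times $\theta p\Lambda J^2L$, so that at most $n/16$ labels are used. Since $1/K_*=\tilde O(\delta_*+1/k)$, this has the stated order.

A unit is labeled in at most one stage. It receives two labels if $K_*=1$, and at most $3\Lambda K_*J\le k$ otherwise.

*Deleted units.* The determinant of $V$ never increases and stays in $[\rho^p,(1+\rho)^p]$. Trimming unit $i$ multiplies it by $1-\tau_i\le e^{-1/\theta}$. So at most $\theta p\ln(1+1/\rho)\le n/16$ units are trimmed. Trimmed and labeled units together contribute at most $n/(8m)\le\epsilon/8$ to the average distance.

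*Settled units.* Consider one iteration of the settling step, and put $e_i=\operatorname{dist}(f_i,\mathbb RWz_i)$. Since $A\succ0$, we have $\sum_UZ_i>0$. The choice of $j$ gives $Z_{(r)}\le jZ_{(j)}/r$ for every $r$, so $\sum_UZ_i\le HjZ_{(j)}$. By (1) and (5),

$$Z_{(j)}\sum_{\text{top }j}e_i^2\le\langle W,QW\rangle\le2\langle W,AW\rangle\le24\delta_*H\,jZ_{(j)}.$$

Thus the mean of $e_i^2$ over each settled group is at most $24\delta_*H\le\epsilon^2/16$. Settled units contribute at most $\epsilon/4$.

*Remaining units.* Put $\mathcal E(U)=\frac1m\sum_U\|B^*x_i\|^2$. In a given stage, let $U$ and $U'$ be the active sets before and after settling, and let $W^*=B^*V^{1/2}$. Then

$$W^*z_i=B^*x_i/\sqrt m,\qquad\|W^*\|_F^2\le\mathcal E(U)+\rho .$$

By (1), (4) and the hypothesis, $\langle W^*,QW^*\rangle\le\delta_*\|W^*\|_F^2$. Because the settling loop has stopped, (5) gives

$$12\delta_*\,\mathcal E(U')\le\langle W^*,AW^*\rangle\le3\delta_*\big(\mathcal E(U)+\rho\big).$$

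Other deletions only decrease $\mathcal E$, and initially $\mathcal E\le1$. After $L$ stages, therefore, $\mathcal E\le4^{-L}+\rho/3\le\rho$. Since $\|f_i\|\le\kappa\|B^*x_i\|+\sqrt{\delta_*}$, the remaining units contribute at most $\kappa\sqrt\rho+\sqrt{\delta_*}\le0.3\,\epsilon$.

The three contributions sum to less than $0.7\,\epsilon$. ∎

Lemmas 1 and 4 prove the regret bound in part 1, since $0.7\sqrt2<1$. They also prove the stated tolerance, since $\sqrt{\delta_*}\ge\epsilon/(30\sqrt H)$. Every trimming or settling iteration deletes a unit, so the running time is polynomial. ∎

## B Proof of Theorem 1, Part 2

Obtain lines $\mathbb Rv_i$ from Lemma 4 with $k=\lceil\epsilon^{-2}\rceil$. We orient them by learning the signs of random projections of the costs.

*Procedure.* For each power of two $t\in[\epsilon,1]$, draw $\lceil\Lambda pt/\epsilon\rceil$ units independently and uniformly. For each distinct unit drawn at that level, average $\Lambda^2/t^2$ fresh labels. This takes $\tilde O(p/\epsilon^2)$ labels in total and $\tilde O(\epsilon^{-2})$ per unit.

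Draw independent $u_1,\dots,u_\Lambda\sim N(0,I_d)$. For each $r$, solve a linear program for $g_r\in\mathbb R^p$. It has the constraint

$$\operatorname{sign}(u_r^\top\bar c)\,g_r^\top x_i\ge1$$

for every level-$t$ average $\bar c$, taken at a unit $i$, with $|u_r^\top\bar c|\ge t/2$. Return $\hat c_i=v_i$ if $(u_r^\top v_i)(g_r^\top x_i)>0$ for more than half of the indices $r$. Otherwise return $-v_i$.

*The linear programs.* By (2), except with probability $e^{-\Omega(\Lambda)}$, every level-$t$ average is within $t/\sqrt\Lambda$ of its mean. Gaussian tails then give $|u_r^\top(\bar c-f_i)|<t/2$ for all $r$ and all these averages, again except with probability $e^{-\Omega(\Lambda)}$.

Each constraint therefore has the sign of $u_r^\top f_i=\lambda_iu_r^\top B^*x_i\ne0$. A large multiple of $B^{*\top}u_r$ is feasible. Moreover, for any solution $g_r$, the set

$$E_{r,t}=\{i:\ |u_r^\top f_i|\ge t,\ \ (u_r^\top f_i)(g_r^\top x_i)\le0\}$$

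is missed by the level-$t$ sample.

For fixed $u_r$, Sauer's lemma for halfspaces allows at most $(m+1)^p$ such sets as $g_r$ varies. A fixed set of density above $\epsilon/t$ is missed with probability at most $e^{-\Lambda p}$. Hence $|E_{r,t}|\le m\epsilon/t$ for all $r$ and $t$, except with probability $e^{-\Omega(\Lambda)}$.

*The vote.* Call $i$ *aligned* if $\|f_i\|\ge20\epsilon$ and $\operatorname{dist}(f_i,\mathbb Rv_i)\le\|f_i\|/10$. For such a unit, let $v_i^\circ\in\{\pm v_i\}$ satisfy $f_i^\top v_i^\circ>0$. Call $r$ *typical* for $i$ if

$$|u_r^\top f_i|\ge\|f_i\|/10\qquad\text{and}\qquad(u_r^\top f_i)(u_r^\top v_i^\circ)>0 .$$

This fails with probability at most $0.08+\arcsin(0.1)/\pi<\frac18$. By Hoeffding's inequality, every aligned unit has at least $3\Lambda/4$ typical indices, except with probability $e^{-\Omega(\Lambda)}$.

Assign each aligned unit to the level $t$ with $10t\le\|f_i\|<20t$. If it is oriented wrongly, it belongs to $E_{r,t}$ for at least $\Lambda/4$ indices $r$. So at most $4m\epsilon/t$ units of level $t$ are oriented wrongly. They contribute at most $80\epsilon$ to $\frac1m\sum_i\operatorname{dist}(f_i,\mathbb R_+\hat c_i)$.

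Every other unit satisfies $\operatorname{dist}(f_i,\mathbb R_+\hat c_i)\le20\epsilon+10\operatorname{dist}(f_i,\mathbb Rv_i)$. The average distance is thus $O(\epsilon\log(2/\epsilon))$. Rescaling $\epsilon$ and $\zeta$ and applying Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

We turn an accurate design into a distinguisher for Assumption 2. The distinguisher plants random signs in its samples. These signs can be recovered on the central layer of $P_{v,\beta}$ and are hidden everywhere else.

Given $q\to\infty$, set

$$\epsilon=q^{-10/a},\qquad\alpha=q\epsilon,\qquad\sigma=m^{-3},\qquad\beta=q^{-C'}\le m^{-6}.$$

Split the features into $b=\lfloor p/(q+1)^2\rfloor\ge p/(8q^2)$ blocks of $(q+1)^2$ coordinates. Give each block $m_0=\lfloor m/b\rfloor\ge\epsilon^{-4}$ units. The leftover units, at most half of the pool, have $x=0$ and $c=0$.

Labels are generated from signs $Y\in\{\pm1\}$. In part 1 we take $c=\frac12(1+Y,1-Y)$, and in part 2 we take $c=\frac12(Y,-Y)$. Call $\nu_i=\mathbb EY$ the *bias* of unit $i$. Write its decision as $\frac12(1-\hat y_i,1+\hat y_i)$ with $\hat y_i\in[-1,1]$. In both parts its regret is

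$$\tfrac12(|\nu_i|-\nu_i\hat y_i). \tag{8}$$

### C.1 The simulated block

Give each unit an independent *mark*, consisting of a sign $y_i$ and a bias $\nu_i$.

- In part 1, $y_i$ is uniform and $\nu_i=\alpha y_i$.
- In part 2, fix a constant integer $D\ge2$ with $mq^{-4D}\to0$. Draw $N_i\sim\mathrm{Bin}(D,\frac12)$ conditioned to be even. Set $\nu_i=\alpha(N_i-1)$ and $y_i=\operatorname{sign}\nu_i$.

In both cases $\bar y=\mathbb Ey_i$ is a constant in $(-1,1)$.

Given challenge samples $z_1,\dots,z_{m_0}\in\mathbb R^q$, draw $r_i$ independently and uniformly from $[1,2]$, and put

$$\tilde z_i=r_iz_i+\sigma y_ie_1,\qquad x_i=\frac{(1,\tilde z_i)\otimes(1,\tilde z_i)}{1+\|\tilde z_i\|^2}.$$

Completing the square in the density shows that a sample of $P_{v,\beta}$ has the form $tv+g$. Here $g\sim N(0,(I-vv^\top)/2\pi)$ is independent of $t$, and

$$t=\frac{j\gamma}{\gamma^2+\beta^2}+e,\qquad\Pr(j)\propto e^{-\pi j^2/(\gamma^2+\beta^2)},\qquad e\sim N\Big(0,\frac{\beta^2}{2\pi(\gamma^2+\beta^2)}\Big).$$

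Call a unit *central* if $j=0$. This has probability at least $1/(2\gamma)$. Under the Gaussian hypothesis, no unit is called central.

**Lemma 5 (Hiding).** *Under either hypothesis, omitting the shift $\sigma y_ie_1$ on all noncentral units changes the joint law of the features, marks, central set and (if present) $v$ by $o(1)$ in total variation.*

*Proof.* In the Gaussian case, condition on $r_i$ and the mark. The shift changes the law of $\tilde z_i$ by $O(\sigma)$.

In the other case, a noncentral unit has $|t|\ge1/(2\gamma)$ except with probability $e^{-\Omega(q)}$. Condition on $v$, $j$, $t$ and the mark. The coordinate $v^\top\tilde z_i$ is uniform on an interval of length $|t|$, so the shift changes its law by at most $2\gamma\sigma$.

Now fix a value of this coordinate that is possible under both laws. It determines $r_i\in[1,2]$ under each, and the two values differ by at most $2\gamma\sigma$. The remaining coordinates are Gaussian with these two scales and with means at most $\sigma$ apart. Their total variation distance is $O(\sigma+\sqrt q\,\gamma\sigma)=O(q\sigma)$.

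Summing over units gives $O(mq\sigma)+me^{-\Omega(q)}=o(1)$. ∎

From now on we analyze the block with these shifts omitted. The marks of noncentral units are then independent of all features.

### C.2 A nearby valid block

The simulated block need not satisfy Assumption 1. Under $P_{v,\beta}$, we define a *valid block* with the same features. Put $s=\sigma v_1$ and $t_i=v^\top\tilde z_i$.

- In part 1, unit $i$ has bias $\alpha\phi(t_i)$, where $\phi(t)=2st/(s^2+t^2)$.
- In part 2, central units keep their biases. A noncentral unit has bias $\alpha(N_i'-1)\ge0$, where $N_i'\sim\mathrm{Bin}(D,\frac12)$ is independent and conditioned to be odd.

Consider $b$ independent valid blocks, each with its own uniform $v$. With probability $1-o(1)$, the following hold throughout all blocks:

$$|s|\ge m^{-4},\qquad\|\tilde z_i\|\le q,\qquad|t_i-y_is|\le m^{-6}\ \text{(central)},\qquad|t_i|\ge\frac1{2\gamma}\ \text{(noncentral)}. \tag{9}$$

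The first condition fails with probability $O(b\sqrt q/m)$, and the others with probability $me^{-\Omega(q)}$.

**Lemma 6 (Validity).** *On the event (9), the $b$ blocks satisfy Assumption 1 with $\kappa=m^9$. Each central unit has a bias with sign $y_i$ and magnitude at least $\alpha/2$.*

*Proof.* In part 1,

$$f_i=\frac{\big(s^2+t_i^2+2\alpha st_i,\ \ s^2+t_i^2-2\alpha st_i\big)}{2(s^2+t_i^2)}.$$

On central units, $1-y_i\phi(t_i)=(t_i-y_is)^2/(s^2+t_i^2)\le m^{-4}$, which gives the claim about their biases.

In part 2, that claim is immediate. The polynomial $\psi(t)=t(t+2s)$ satisfies $|\psi(t_i)|\ge s^2/2$, and it is negative exactly on the central units with $y_i=-1$. These are exactly the units with negative bias. Thus $f_i$ is a nonnegative multiple of $(\psi(t_i),-\psi(t_i))$.

In both parts, $f_i$ is a pair of quadratic polynomials in $\tilde z_i$ multiplied by a factor in $[0,s^{-2}]$. Each polynomial has a coefficient matrix of Frobenius norm at most $2$. Concatenate these coefficients over the blocks and divide by $3\sqrt b$ to obtain $B^*$. Then $\|B^*\|_F\le1$ and $\lambda_i\le3\sqrt b\,(1+q^2)m^8\le m^9$. ∎

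In part 1, stop the design if it is about to exceed $P_0=q^{-6}\epsilon^{-4}$ replicate pairs within the block under study. In that case set every $\hat y_i=0$.

**Lemma 7 (Few Replicates Cannot Tell the Blocks Apart).** *Replacing the simulated block by the valid block changes the joint law of the central set, its marks and the design's transcript by $o(1)$ in total variation.*

*Proof.* Condition on $v$, the features, the central set, its marks and the other blocks. We may assume (9).

*Part 1.* Introduce an intermediate block with bias $\alpha y_i$ on central units and bias $0$ elsewhere. By (9), its biases are within $O(q\sigma)$ of the valid ones. At most $m_0+P_0\le2m$ labels are taken in the block. The intermediate and valid transcripts thus differ by $O(mq\sigma)=o(1)$.

Now compare the intermediate and simulated blocks. Suppose that a noncentral unit has been labeled $l$ times, and that its signs sum to $S_{i,l}$. In the intermediate block, the next sign is fair. In the simulated block, its conditional mean is

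$$\alpha\tanh(S_{i,l}\operatorname{artanh}\alpha),$$

which is at most $2\alpha^2|S_{i,l}|$ in absolute value. The conditional Kullback–Leibler divergence of the fair sign from this one is at most $4\alpha^4S_{i,l}^2$. In particular, a first label contributes nothing.

Draw the fair signs in advance, and let $\Gamma=\max_{i,\,1\le l\le2m}S_{i,l}^2/l$. Hoeffding's inequality and a union bound give $\mathbb E\Gamma=O(\log m)$. The sum of $l$ over all labels taken in the block equals its number of replicate pairs. By the chain rule, the divergence between the transcripts is at most

$$4\alpha^4P_0\,\mathbb E\Gamma=O(q^{-2}\log m)=o(1).$$

Pinsker's inequality finishes this case.

*Part 2.* Draw all $k$ potential signs of each unit in advance. At bias $\nu$, their density with respect to fair signs is

$$\prod_{l\le k}(1+\nu Y_l)=\sum_{R\subseteq[k]}\nu^{|R|}\prod_{l\in R}Y_l .$$

The even and odd conditionings of $\mathrm{Bin}(D,\frac12)$ have equal moments of every order below $D$, because the $D$th finite difference annihilates polynomials of lower degree. Also $k\alpha^2\le q^{-8}$. By orthogonality, the two mixture densities at a noncentral unit have squared $L^2$ distance at most

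$$4\sum_{l\ge D}\binom kl(D\alpha)^{2l}=O(q^{-8D}).$$

The total variation distance over all units is $O(mq^{-4D})=o(1)$. ∎

### C.3 The distinguisher

Place the simulated block at a uniformly random position $I\in[b]$. Generate the other blocks from the valid law, using fresh secrets. Run the design within its time and replication limits, and compute

$$T=\frac1{m_0}\sum_{i\in\text{block }I}(y_i-\bar y)\hat y_i .$$

Declare the samples non-Gaussian if $T\ge(1-\bar y^2)/(8\gamma)$. This takes time polynomial in $q$. Write $T=T_{\rm c}+T_{\rm nc}$, separating the central and noncentral units.

*The noncentral term is small under both hypotheses.* In part 1, condition on the transcript and on all randomness used to build the instance except the noncentral marks of block $I$. The likelihood factors over units, so these marks remain independent. A unit labeled at most once has a conditional mean of $y_i$ of size at most $\alpha$. At most $P_0$ units are labeled more often. Therefore

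$$\mathbb E|T_{\rm nc}|\le\alpha+P_0/m_0+m_0^{-1/2}=o(1/\gamma).$$

In part 2, condition also on all $k$ potential signs of every unit. Let $\mathcal L_\nu$ be their law at bias $\nu$. Since $y_i-\bar y$ is centered,

$$\mathbb E\big|\mathbb E[y_i-\bar y\mid\text{signs}]\big|\le2\max_{|\nu|\le D\alpha}\|\mathcal L_\nu-\mathcal L_0\|_1=O(\sqrt k\,\alpha)=O(q^{-4}).$$

Conditional independence again gives $\mathbb E|T_{\rm nc}|\le O(q^{-4})+m_0^{-1/2}=o(1/\gamma)$.

Under the Gaussian hypothesis, $T=T_{\rm nc}$. The distinguisher then declares the samples non-Gaussian with probability $o(1)$.

*The central term is large under $P_{v,\beta}$.* By Lemma 7, it suffices to prove this when block $I$ is valid. The blocks are then independent and identically distributed, so $I$ is independent of the instance and of the unstopped run.

In part 1, Markov's inequality shows that the design is stopped with probability at most $p\,\epsilon^{-4+a}/(bP_0)\le8q^{-2}$. In both parts, Lemma 6 shows that the design's regret is at most $\sqrt2\,\epsilon$ with probability at least $0.9-o(1)$. By Markov's inequality over $I$, the average regret in block $I$ is then at most $q^{1/4}\epsilon$ with probability at least $0.9-o(1)$.

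On this event, (8) and Lemma 6 give

$$\frac1{m_0}\sum_{\text{central}}|y_i-\hat y_i|\le\frac{4q^{1/4}\epsilon}{\alpha}=4q^{-3/4}=o(1/\gamma).$$

The variable $\frac1{m_0}\sum_{\text{central}}(y_i-\bar y)y_i$ has mean at least $(1-\bar y^2)/(2\gamma)$ and standard deviation at most $2m_0^{-1/2}=o(1/\gamma)$. Hence $T_{\rm c}\ge(1-\bar y^2)/(4\gamma)$ with probability at least $0.9-o(1)$.

Combining the two terms and using Lemma 5, the distinguisher has advantage at least $0.9-o(1)$. This contradicts Assumption 2. ∎

## D Proof of Proposition 1

*Part 1.* We use a Scheffé-type tournament [20]. Take an $(\epsilon/\kappa)$-net $\mathcal N$ of the Frobenius unit ball with $\ln|\mathcal N|\le pd\ln(3\kappa/\epsilon)$. Each $B\in\mathcal N$ gives a candidate $u$ with $u_i=Bx_i/\|Bx_i\|$, using any unit vector when $Bx_i=0$. Some candidate $u^0$ satisfies $\|f_i-t_iu_i^0\|\le\epsilon$ for all $i$, with suitable $t_i\ge0$.

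With the convention $0/0=0$, define the antisymmetric score

$$T(u,u')=\frac1m\sum_if_i^\top\frac{u_i-u_i'}{\|u_i-u_i'\|}.$$

For unit vectors, $u_i^\top(u_i-u_i')=\|u_i-u_i'\|^2/2$. Consequently,

$$T(u^0,u')\ge\frac1{2m}\sum_it_i\|u_i^0-u_i'\|-\epsilon. \tag{10}$$

Label $O(\epsilon^{-2}\log(|\mathcal N|/\zeta))$ distinct random units once each. By Hoeffding's inequality, the empirical scores $\hat T$ are all within $\epsilon$ of $T$ with probability at least $1-\zeta$.

Return any candidate $\hat u$ with $\min_{u'}\hat T(\hat u,u')\ge-2\epsilon$. One exists, since $u^0$ qualifies by (10). Antisymmetry gives $T(u^0,\hat u)\le3\epsilon$. Applying (10) again yields $\frac1m\sum_i\|f_i-t_i\hat u_i\|\le9\epsilon$. Rescale $\epsilon$ and apply Lemma 1.

*Part 2.* This is Assouad's argument. Split the pool equally among the features $e_1,\dots,e_p$. Give group $j$ labels in $\{e_1,e_2\}$ with bias $\pm\alpha$, where $\alpha=20\epsilon$ and the signs are independent and uniform. The means are linear and satisfy Assumption 1 with $\lambda_i=\sqrt p$.

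Flipping the sign of group $j$ changes the transcript by a divergence of at most $3\alpha^2$ times the expected number of labels in that group. For a design with $n$ labels, the total variation distance, averaged over $j$ and the signs, is therefore at most $\sqrt{3\alpha^2n/(2p)}$.

If $n\le p/(6\alpha^2)$, this average is at most $\frac12$, and (8) gives expected regret at least $\alpha/4=5\epsilon$. An $\epsilon$-accurate design has expected regret at most $\sqrt2\,\epsilon+\alpha/10<4\epsilon$. Hence $n>p/(6\alpha^2)=\Omega(p/\epsilon^2)$. ∎
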